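# Reducing the Polarized Bubble Radius Beyond the Greedy Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The bubble radius of a web page is the expected number of clicks, truncated at a horizon $t$, that a random reader needs to reach a page of the opposite opinion. We study how to insert $k$ links so as to decrease as much as possible the average radius of the pages where it is large. RePBubLik approximates the optimal decrease within a factor $(4\gamma+1)(1+1/e)$, where $\gamma$ bounds the expected number of visits of a walk to its starting page. The best known guarantee is the fraction $1-1/e$ of the optimum, obtained by the greedy algorithm.

We give a polynomial-time algorithm that obtains a fraction $\alpha(\mu,\gamma)-\varepsilon$, where $\mu$ bounds the transition probability of a new link. The function $\alpha$ is explicit and does not depend on $k$, on $t$, or on the size of the graph. It exceeds $1-1/e$ for every $\mu<1$ and every $\gamma$, and it is at least $1/(1+\mu\gamma)$. A reduction from Unique Games shows that the ratio is optimal as $\gamma\to1$, and that the loss $1-\alpha$ is within a factor two of optimal for every $\gamma>1$.

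## 1 Introduction

A reader who follows hyperlinks sees only the opinions to which those links lead. When the pages on one side of a debate link mostly to each other, a whole browsing session may pass without a visit to the other side. An editor can counter this effect by adding links, but can afford only a few, and cannot force anyone to click on them.

Haddadan, Menghini, Riondato, and Upfal [15] made the editor's task into an optimization problem. They measure the isolation of a page by its *Bubble Radius* (BR), a truncated hitting time, and ask for the $k$ new links that most decrease the average BR of the isolated pages. Their main theorem states that their algorithm, RePBubLik, is within a factor $(4\gamma+1)(1+1/e)$ of the optimum. Here $\gamma\ge1$ measures how often a walk revisits its starting page. The objective is submodular, so the greedy algorithm with exact marginal gains obtains a fraction $1-1/e$ of the optimum [1, 21]. We know of no better published guarantee for this problem.

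Neither bound uses the fact that a new link competes with the links already on the page. Under the weights used in the experiments of [15], a link added to a page of out-degree $d$ is followed with probability only $1/(d+1)$. Weak links should make the problem nearly continuous, and therefore easier. The obstacle is that a walk may return to a page many times, and on such a walk even a weak link is almost surely taken. We show that the *expected* number of returns is enough to control this effect.

**Contributions.** Let $\mu$ be the largest weight of a new link, and let $p=\mu\gamma/(1-\mu+\mu\gamma)$. As in the analysis of the greedy algorithm, we assume that successive links added to one page have non-increasing weights.

- We prove that one new link removes at most a fraction $p$ of the reducible part of the BR of its source (Lemma 4.2). This sharpens the bound $\mu\gamma$ of [15].
- Our main result is an algorithm, PoiLink, that obtains a fraction $\alpha(\mu,\gamma)-\varepsilon$ of the optimum (Theorem 5.1), where
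$$\alpha(\mu,\gamma)\ \ge\ \max\Big\{\frac1{1+p},\ 1-\frac1e+\frac{1-p}{7}\Big\},\qquad \alpha(\mu,1)=\frac{1-e^{-\mu}}{\mu}.$$
The ratio $\alpha$ is larger than $1-1/e$ whenever $\mu<1$, and it tends to $1$ as $\mu\gamma\to0$. For $\mu=0.1$ and $\gamma=2$ it is about $0.89$, against $0.63$ for the greedy algorithm and $0.08$ for RePBubLik.
- To assess this ratio, we show that exceeding $(1-e^{-p})/p$ is as hard as Unique Games (Theorem 4.4). The two bounds meet as $\gamma\to1$. For fixed $\gamma>1$ a gap remains, of at most a factor two in the loss.

All omitted proofs are in Appendix A.

## 2 Related work

The BR and the insertion problem were introduced in [15]. The journal version [16] also considers swapping edge weights. Adriaens, Wang, and Gionis [1] point out the greedy guarantee for the gain, and give bicriteria algorithms for minimizing untruncated hitting times in undirected graphs. Gionis, Mazzetto, and Sarpe [13] optimize the one-step escape probability exactly, and derive instance-dependent bounds for the minimization problem of [1]. Other works rewire edges to reduce exposure to harmful content [7, 11]. We keep the objective and the budget of [15] unchanged.

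Choosing the states at which to intercept a Markov chain has also been studied in facility location [4], network interdiction [14], and random-walk domination [20]. Greedy selection is the standard approximation method there too.

The results closest to ours concern coverage problems in which an element covered $j$ times is worth $1-(1-p)^j$. Dudycz et al. [9] and Barman, Fawzi, and Fermé [3] show that the optimal ratio for them is $(1-e^{-p})/p$. Our objective is a sum of similar terms, one for each path, and when no path repeats a vertex our ratio is theirs. A path-by-path bound, however, depends on the *largest possible* number of visits to a vertex. It degrades to $1-1/e$ as $t$ grows as soon as the graph has a cycle, no matter how rarely that cycle is traversed. Their hardness results do not transfer directly either, because a Markov chain cannot remember which element it represents.

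The curvature bound $1-c/e$ of Sviridenko, Vondrák, and Ward [25] gives no improvement in terms of $\mu$ and $\gamma$ alone. Indeed, $c\ge1-(1-\mu)^{j-1}$ when a page can usefully receive $j$ links of weight $\mu$.

Our algorithm is assembled from known tools. The relaxation adapts the Poisson rounding of Dughmi, Roughgarden, and Yan [10]. The rounding is the pipage method of Ageev and Sviridenko [2], and the sampling follows the idea of Karp and Luby [17]. The new part is the analysis of the relaxation on walks with returns (Lemmas 4.2 and 5.3).

Our reduction uses the long code and influence decoding, as in Khot et al. [19], to produce a gap between exact and Poisson coverage of the kind introduced by Feige [12]. Its analysis borrows the logarithmic test function of Donsker and Varadhan [8], and the choice of a scale by averaging that is familiar from quantitative differentiation [6].

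## 3 Preliminaries

We use the model of [15]. Let $G=(V,E)$ be a directed graph on $n$ vertices with a rational transition matrix $M$. Each vertex is red or blue. Fix one color class $C$, and let $\bar C$ be the other. For a walk from $v$, let $T_v$ be the first time at which it reaches the color opposite to that of $v$. Given a horizon $t\ge2$, the BR of $v$ is
$$\mathsf B^t_G(v)=\mathbb E\min\{t,T_v\}=\sum_{s=0}^{t-1}\mathbb P(T_v>s).$$
A vertex is *parochial* if its BR is at least $t/2$. Let $\mathcal P$ be the set of parochial vertices in $C$, which we assume to be nonempty.

Inserting an edge of weight $m$ from $v\in C$ to $\bar C$ multiplies the weights of the other edges leaving $v$ by $1-m$. The weights come from an oracle: the $j$-th edge inserted at $v$ has weight $m_{v,j}\in(0,1]$, whatever its target. We write $\mu$ for the largest of these weights. The *gain* of a set $\Sigma$ of insertions is
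$$\Delta(\Sigma)=\frac1{|\mathcal P|}\sum_{u\in\mathcal P}\big(\mathsf B^t_G(u)-\mathsf B^t_{G+\Sigma}(u)\big).$$

**Problem 1** ([15]). Find a set $\Sigma$ of $k$ new edges from $C$ to $\bar C$ that maximizes $\Delta(\Sigma)$.

We assume that at least $k$ such edges are missing from $G$, and denote the optimal gain by $\mathsf{OPT}$.

The oracle is *diminishing* if $m_{v,1}\ge m_{v,2}\ge\cdots$ for every $v$. This condition ensures diminishing returns when a page receives several links, and we assume it throughout, except in Remark 5.5. It holds for a constant oracle. It also holds for the *degree rule* $m_{v,j}=1/(d(v)+j)$ used in [1, 15], where $d(v)$ is the out-degree of $v$. Under the degree rule, $\mu\le1/2$.

### 3.1 Returns of a walk

Let $\Psi_v(i)$ be the probability that a walk from $v$ is at $v$ at step $i$ and has not yet changed color. As in [15], let
$$\mathcal F_t(v)=\sum_{i=0}^{t-1}\Psi_v(i),\qquad \gamma(G)=\max_{v\in V}\mathcal F_t(v).$$
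Since $\Psi_v(0)=1$, we have $1\le\gamma(G)\le t$.

A *path* is a sequence $\omega=(v_0,\dots,v_s)$ of vertices of $C$, possibly with repetitions. Its length is $s$, and its probability is $M(\omega)=\prod_{i<s}M_{v_iv_{i+1}}$. Let $N_v(\omega)$ be the number of indices $i<s$ with $v_i=v$. For $v\in C$, the quantity
$$R_v(r)=\mathsf B^r_G(v)-1$$
is the sum of $M(\omega)$ over the paths from $v$ of length between $1$ and $r-1$.

## 4 Capture Bound and Limits of Approximation

We first measure the strength of a single link, taking returns into account.

**Definition 4.1.** For $m\in[0,1]$ and $\gamma\ge1$, the *capture bound* is
$$\kappa(m,\gamma)=\frac{m\gamma}{1-m+m\gamma}.$$

If $N$ is geometric on $\{1,2,\dots\}$ with mean $\gamma$, then summing the geometric series gives
$$\kappa(m,\gamma)=\mathbb E\big[1-(1-m)^N\big].\tag{1}$$
The number of visits within a finite horizon need not be geometric. The next lemma shows that the geometric case is nevertheless the extreme one for the BR.

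**Lemma 4.2.** Let $G'$ be obtained by inserting one edge of weight $m$ from $v\in C$ to $\bar C$. If $\gamma\ge\mathcal F_t(v)$ and $1\le r\le t$, then
$$\mathsf B^r_G(v)-\mathsf B^r_{G'}(v)\le\kappa(m,\gamma)\,R_v(r).$$

Our approximation ratio compares one link with a Poisson number of copies of it. For $m>0$, and $K$ a Poisson variable of mean $1$, define
$$\alpha(m,\gamma)=\frac{\mathbb E\,\kappa\big(1-(1-m)^K,\gamma\big)}{\kappa(m,\gamma)}.\tag{2}$$

**Lemma 4.3.** The function $\alpha$ is non-increasing in each argument, and $\alpha(m,1)=(1-e^{-m})/m$. With $p=\kappa(m,\gamma)$,
$$\alpha(m,\gamma)\ \ge\ \mathbb E\frac1{1+pK}\ \ge\ \max\Big\{\frac1{1+p},\ 1-\frac1e+\frac{1-p}7\Big\}.$$

The capture bound also limits what an efficient algorithm can achieve. A *unique game* on $R$ labels is a loopless multigraph with a permutation $\pi_{vv'}=\pi_{v'v}^{-1}$ of $\{1,\dots,R\}$ on each edge. A labeling of the vertices satisfies an edge if $\pi_{vv'}$ maps the label of $v$ to that of $v'$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

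A task is *UG-hard* if, for some $\eta>0$ and every fixed $R$, distinguishing value at least $1-\eta$ from value at most $\eta$ reduces to it in polynomial time. Khot [18] conjectured that for every $\eta\in(0,1/2)$ this distinction is NP-hard for some $R$, and a recent preprint [22] gives a proof. With that result, UG-hard tasks are NP-hard. Our reduction does not depend on it.

**Theorem 4.4.** Fix a rational $\mu\in(0,1)$, $\gamma>1$, and $\varepsilon>0$, and let $p=\kappa(\mu,\gamma)$. There is a constant $t$ for which it is UG-hard to obtain a fraction
$$\frac{1-e^{-p}}p+\varepsilon$$
of the optimum of Problem 1, on graphs with $\gamma(G)\le\gamma$ and with the constant oracle $\mu$. If $\mu=1/(d+1)$ for an integer $d$, the same holds for the degree rule on graphs of minimum out-degree $d$.

## 5 Reducing the BR with a concave relaxation

PoiLink (Algorithm 1) chooses all the links together. It spreads the budget fractionally so as to maximize a concave function, and then rounds without loss. The work lies in showing that this function does not undervalue the optimal solution.

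**Theorem 5.1.** Let $\varepsilon,\delta\in(0,1)$. PoiLink runs in time polynomial in the input size, $t$, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a set $\Sigma$ of $k$ edges with
$$\Delta(\Sigma)\ \ge\ \big(\alpha(\mu,\gamma(G))-\varepsilon\big)\,\mathsf{OPT}.$$
Moreover, $\alpha(\mu,\gamma(G))$ can be replaced by the minimum of $\alpha(m_{v,j},\mathcal F_t(v))$ over the insertions $(v,j)$ of any fixed optimal solution.

The second statement means that pages with heavy links or many returns do no harm unless the optimum uses them. We now state the lemmas from which the theorem follows.

A *slot* is a pair $e=(v,j)$, where $v\in C$ and $j\ge1$ is at most the number of missing edges from $v$ to $\bar C$. Its weight is $m_e=m_{v,j}$. Let $\mathcal S$ be the set of slots, so that $k\le|\mathcal S|\le n^2$. For any $S\subseteq\mathcal S$, let $\Delta(S)$ be the gain from inserting one edge of weight $m_e$ for each $e\in S$.

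For a path $\omega$ and a slot $e=(v,j)$, put
$$w(\omega)=\frac{M(\omega)}{|\mathcal P|},\qquad p_e(\omega)=1-(1-m_e)^{N_v(\omega)}.$$
Unless stated otherwise, sums over $\omega$ range over the paths that start in $\mathcal P$ and have length between $1$ and $t-1$.

**Lemma 5.2.** For every $S\subseteq\mathcal S$,
$$\Delta(S)=\sum_\omega w(\omega)\Big(1-\prod_{e\in S}\big(1-p_e(\omega)\big)\Big).\tag{3}$$
Replacing the slots of $S$ at each vertex by the same number of first slots of that vertex does not decrease $\Delta(S)$. In particular, $\mathsf{OPT}=\max_{|S|=k}\Delta(S)$.

We relax (3) to the concave function
$$\Phi(x)=\sum_\omega w(\omega)\Big(1-\exp\Big(-\sum_{e\in\mathcal S}x_e\,p_e(\omega)\Big)\Big),\tag{4}$$
to be maximized over $\mathcal Q=\{x\in[0,1]^{\mathcal S}:\sum_ex_e=k\}$.

On a single path with many repetitions, the term of $\Phi(\mathbf 1_S)$ may be only about $1-1/e$ times the term of $\Delta(S)$. The next lemma, which is the core of the analysis, shows that such paths cannot dominate the sum.

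**Lemma 5.3.** For every nonempty $S\subseteq\mathcal S$,
$$\Phi(\mathbf 1_S)\ \ge\ \Delta(S)\cdot\min_{e=(v,j)\in S}\alpha\big(m_e,\mathcal F_t(v)\big).$$

The sum (4) has exponentially many terms, and $\mathsf{OPT}$ may be very small, so we use importance sampling. Let
$$b(\omega)=\sum_v m_{v,1}N_v(\omega),\qquad Z=\sum_\omega w(\omega)\,b(\omega),$$
where $m_{v,1}=0$ if $v$ has no slots. If $Z=0$, every solution has gain zero, so assume $Z>0$.

Draw $r$ independent paths from the distribution $w(\omega)b(\omega)/Z$. Define $\hat\Delta$ and $\hat\Phi$ by (3) and (4), summing over the sample and using the weight $\hat w(\omega)=Z/(r\,b(\omega))$ in place of $w(\omega)$.

**Lemma 5.4.** We have $Z\le nt\,\mathsf{OPT}$. One can compute $Z$ and draw a sample path in polynomial time. Fix an optimal set $S^*$ of $k$ slots. If
$$r\ge5\,(knt/\varepsilon)^2\big(2k\ln n+\ln(2/\delta)\big),$$
then with probability at least $1-\delta$,
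$$\hat\Phi(\mathbf 1_{S^*})\ge\Phi(\mathbf 1_{S^*})-\tfrac\varepsilon3\mathsf{OPT}\quad\text{and}\quad\Delta(S)\ge\hat\Delta(S)-\tfrac\varepsilon3\mathsf{OPT}\ \text{ for all }S\text{ with }|S|=k.$$

For the rounding we use the multilinear extension of $\hat\Delta$,
$$H(x)=\sum_{\omega\text{ sampled}}\hat w(\omega)\Big(1-\prod_{e\in\mathcal S}\big(1-x_e\,p_e(\omega)\big)\Big).$$

> **Algorithm 1: PoiLink**
>
> **Input:** graph $G$, color $C$, horizon $t$, budget $k$, the oracle, $\varepsilon$, $\delta$.
> **Output:** $k$ edges from $C$ to $\bar C$.
>
> 1. Compute $\mathcal P$ and $Z$, and draw $r$ paths as in Lemma 5.4.
> 2. Find $x\in\mathcal Q$ with $\hat\Phi(x)\ge\max_{\mathcal Q}\hat\Phi-\varepsilon Z/(3nt)$.
> 3. While $x$ has two fractional coordinates $e,e'$, move $x$ to an endpoint of the segment $\mathcal Q\cap\{x+h(\mathbf 1_e-\mathbf 1_{e'}):h\in\mathbb R\}$ at which $H$ is largest.
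> 4. For each $v\in C$, return $\sum_jx_{(v,j)}$ missing edges from $v$ to $\bar C$.

*Proof of Theorem 5.1.* The BRs, and hence $\mathcal P$, are computed with $t$ matrix-vector products. Since $p_e(\omega)\le b(\omega)$, every partial derivative of $\hat\Phi$ on $\mathcal Q$ lies in $[0,Z]$. Thus $\hat\Phi/Z$ is concave and $n$-Lipschitz on a polytope of diameter at most $\sqrt{2k}$. Projected gradient ascent therefore carries out step 2 in $O(kn^4t^2/\varepsilon^2)$ iterations.

The function $H$ is convex along each segment in step 3, because it is quadratic in $h$ with a nonnegative leading coefficient. So each move makes one more coordinate integral and does not decrease $H$. The coordinates sum to $k$, so the loop ends at $\mathbf 1_S$ for some $S$ with $|S|=k$.

Let $x$ be the point found in step 2. From $1-y\le e^{-y}$ we get $H(x)\ge\hat\Phi(x)$. Using $Z\le nt\,\mathsf{OPT}$,
$$\hat\Delta(S)=H(\mathbf 1_S)\ \ge\ \hat\Phi(x)\ \ge\ \hat\Phi(\mathbf 1_{S^*})-\tfrac\varepsilon3\mathsf{OPT}.$$
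On the event of Lemma 5.4, this and Lemma 5.2 give
$$\Delta(\Sigma)\ge\Delta(S)\ge\Phi(\mathbf 1_{S^*})-\varepsilon\,\mathsf{OPT}.$$
Lemma 5.3 now gives the second statement of the theorem. The first follows from the monotonicity in Lemma 4.3. ∎

**Remark 5.5.** If the oracle is not diminishing, the ratio $1-1/e$ is still available from a known result. Treat "the first $j$ slots of $v$" as an item of cost $j$. By (3), the gain of a union of items is a monotone submodular function of the items. Such a function can be maximized within $1-1/e$ under a knapsack constraint in polynomial time [24].

## 6 Comparison of the guarantees

We report no experiments. The table evaluates the worst-case guarantees as fractions of the optimum, rounded to three decimals. The rows marked $\gamma\to1$ give limits.

| $\mu$ | $\gamma$ | RePBubLik [15] | Greedy | Theorem 5.1 | Limit from Theorem 4.4 |
|---|---|---|---|---|---|
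| $1/2$ | $\to1$ | 0.146 | 0.632 | **0.787** | 0.787 |
| $1/2$ | $2$ | 0.081 | 0.632 | **0.718** | 0.730 |
| $1/10$ | $\to1$ | 0.146 | 0.632 | **0.952** | 0.952 |
| $1/10$ | $2$ | 0.081 | 0.632 | **0.890** | 0.914 |

As $\gamma\to1$, the last two columns both tend to $(1-e^{-\mu})/\mu$. For all parameters, Lemma 4.3 and the Taylor expansion of $e^{-p}$ give
$$1-\alpha(\mu,\gamma)\ \le\ \frac p{1+p}\ \le\ p-\frac{p^2}3\ \le\ 2\Big(1-\frac{1-e^{-p}}p\Big).$$
So the loss $1-\alpha$ is at most twice the loss forced by Theorem 4.4.

## 7 Conclusion

The greedy ratio for reducing the bubble radius can be exceeded whenever new links are followed with probability less than one. The improvement is governed by the weight of a link and by the expected number of returns to its source, and it is optimal when returns are rare.

We have not determined the exact threshold for fixed $\gamma>1$. Reaching $(1-e^{-p})/p$ in that case may require a rounding that avoids placing several links on the same frequently traversed cycle.

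## A Missing proofs

### A.1 The approximation guarantee

*Proof of Lemma 4.2.* The case $m=1$ is immediate, since then $\kappa=1$. Let $m<1$, and put
$$R'(r)=\mathsf B^r_{G'}(v)-1=\sum_\omega M(\omega)(1-m)^{N_v(\omega)},$$
where the sum is over the paths from $v$ of length between $1$ and $r-1$. This quantity is non-decreasing in $r$. For a path of length $s$,
$$1-(1-m)^{N_v(\omega)}=\sum_{i<s:\ v_i=v}m\,(1-m)^{N_v(v_i,\dots,v_s)-1}.$$
Multiply by $M(\omega)$, sum over the paths, and cut each path at the index $i$. The prefixes of length $i$ have total probability $\Psi_v(i)$, so
$$R_v(r)-R'(r)=\frac m{1-m}\sum_{i=0}^{r-2}\Psi_v(i)\,R'(r-i)\ \le\ \frac{m\gamma}{1-m}\,R'(r).$$
Rearranging gives $R'(r)\ge(1-\kappa(m,\gamma))\,R_v(r)$, which is the claim. ∎

*Proof of Lemma 4.3.* The value at $\gamma=1$ follows from $\kappa(m,1)=m$ and $\mathbb E(1-m)^K=e^{-m}$. For the other claims we may assume $m<1$, by continuity. The term $K=0$ contributes nothing to (2), so fix $K\ge1$.

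For $m'\ge m$, the ratio
$$\frac{\kappa(m',\gamma)}{\kappa(m,\gamma)}=\frac{m'}{m}\cdot\frac{1-m+m\gamma}{1-m'+m'\gamma}$$
is non-increasing in $\gamma$, because its derivative has the sign of $m-m'$. This gives monotonicity in $\gamma$.

Write $m=1-e^{-\lambda}$ and
$$\varphi(\lambda)=\kappa(1-e^{-\lambda},\gamma)=\frac{\gamma(e^\lambda-1)}{1+\gamma(e^\lambda-1)}.$$
Then
$$\frac{\lambda\varphi'(\lambda)}{\varphi(\lambda)}=\frac\lambda{e^\lambda-1}\cdot\frac1{\gamma-(\gamma-1)e^{-\lambda}}$$
is non-increasing in $\lambda$. Hence so is $\varphi(K\lambda)/\varphi(\lambda)$, which gives monotonicity in $m$.

Since $e^{K\lambda}-1\ge K(e^\lambda-1)$, we have $\varphi(K\lambda)\ge Kp/(1+(K-1)p)$. The Poisson identity $\mathbb E[Kg(K-1)]=\mathbb E\,g(K)$ now yields $\alpha\ge\mathbb E[1/(1+pK)]$. By Jensen's inequality, this is at least $1/(1+p)$.

The function $p\mapsto\mathbb E[1/(1+pK)]$ is convex. At $p=1$ its value is $1-1/e$, and its derivative is
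$$-\mathbb E\frac K{(1+K)^2}\le-\frac1e\Big(\frac14+\frac19+\frac1{32}\Big)<-\frac17.$$
The tangent at $p=1$ gives the last bound. ∎

*Proof of Lemma 5.2.* The insertions multiply the probability of a path $\omega$ by $\prod_{e\in S}(1-p_e(\omega))$, and they add no edge within $C$. Since $\mathsf B^t(u)-1$ is the sum of the probabilities of the paths from $u$ of length between $1$ and $t-1$, we obtain (3).

The right side of (3) is non-decreasing in each $m_e$. The first slots of a vertex have the largest weights, which proves the remaining claims. ∎

*Proof of Lemma 5.3.* We split both sides according to the visit at which a link is taken. Then we show that the contributions of later visits decay geometrically.

*Decomposition.* For a path $\omega=(v_0,\dots,v_s)$, a *trial* is a pair $(i,e)$ such that $i<s$ and $e\in S$ is a slot of $v_i$. Order the trials by $i$, breaking ties by a fixed order on the slots.

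Process the trials in this order, maintaining for each slot the number $y_e=1-(1-m_e)^l$, where $l$ is the number of its trials so far. The products $\prod_{e\in S}(1-y_e)$ and $\prod_{e\in S}e^{-y_e}$ both start at $1$. Their total decreases are the coefficients of $w(\omega)$ in $\Delta(S)$ and in $\Phi(\mathbf 1_S)$, respectively.

Fix a slot $e\in S$ with source $v$. Write
$$m=m_e,\qquad \gamma=\mathcal F_t(v),\qquad \kappa=\kappa(m,\gamma),\qquad q_l=1-(1-m)^l.$$
Let $\rho_l$ be the average of $e^{-y}$ over $[q_{l-1},q_l]$, or its value there if the interval is a point. The sequence $\rho_l$ is non-increasing.

Let $Y_l(\omega)$ be the value of the first product just before the $l$-th trial of $e$, and let it be $0$ if there is no such trial. That trial decreases the first product by
$$mY_l=(q_l-q_{l-1})\prod_{e'\ne e}(1-y_{e'}).$$
It decreases the second product by
$$(e^{-q_{l-1}}-e^{-q_l})\prod_{e'\ne e}e^{-y_{e'}}\ \ge\ \rho_l\,mY_l.$$
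Put $a_l=\sum_\omega w(\omega)\,mY_l(\omega)$. The slot $e$ accounts for $\sum_la_l$ in $\Delta(S)$, and for at least $\sum_l\rho_la_l$ in $\Phi(\mathbf 1_S)$. It therefore suffices to prove
$$\sum_l\rho_la_l\ \ge\ \alpha(m,\gamma)\sum_la_l.\tag{5}$$

*Decay.* Let $A_l=\sum_{h\ge l}a_h$. Group the paths that have an $l$-th trial of $e$ by their prefix $\omega_0=(v_0,\dots,v_i)$ up to the $l$-th visit to $v$. The prefix determines $Y_l$. The rest of the path is an arbitrary path $\omega'$ from $v$ of length between $1$ and $t-i-1$. So the group contributes to $a_l$ exactly
$$w(\omega_0)\,Y_l\;m\,R_v(t-i).$$

On each path of the group, $Y_{l+h}\le(1-m)^hY_l$ for $h<N_v(\omega')$, and $Y_{l+h}=0$ otherwise. So the group contributes to $A_l$ at most
$$w(\omega_0)\,Y_l\sum_{\omega'}M(\omega')\big(1-(1-m)^{N_v(\omega')}\big)\ \le\ w(\omega_0)\,Y_l\;\kappa\,R_v(t-i),$$
where the inequality is Lemma 4.2.

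Summing over the groups gives $A_l\le(\kappa/m)\,a_l$. Since $A_{l+1}=A_l-a_l$, it follows that
$$A_l\le\beta^{l-1}A_1,\qquad\text{where }\ \beta=1-\frac m\kappa=(1-m)\Big(1-\frac1\gamma\Big).$$

*Summation.* Summing by parts, and using that $\rho_l$ is non-increasing,
$$\sum_l\rho_la_l=\rho_1A_1-\sum_{l\ge2}(\rho_{l-1}-\rho_l)A_l\ \ge\ A_1\sum_{l\ge1}(1-\beta)\beta^{l-1}\rho_l.$$
Let $N$ be geometric with mean $\gamma$, so that $\mathbb P(N\ge l)=(1-1/\gamma)^{l-1}$. Since $q_l-q_{l-1}=m(1-m)^{l-1}$, the last sum equals
$$\frac1\kappa\sum_{l\ge1}\mathbb P(N\ge l)\,(e^{-q_{l-1}}-e^{-q_l})=\frac{\mathbb E[1-e^{-q_N}]}\kappa.$$
Finally, $e^{-q_N}=\mathbb E_K(1-m)^{NK}$ for an independent Poisson variable $K$ of mean $1$. Averaging over $N$ first and applying (1) shows that the right side is $\alpha(m,\gamma)$. This proves (5). ∎

*Proof of Lemma 5.4.* If $v$ has a slot and $N_v(\omega)\ge1$, then $p_{(v,1)}(\omega)\ge m_{v,1}$. Hence $m_{v,1}N_v(\omega)\le t\,p_{(v,1)}(\omega)$ on every path, and
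$$Z\le t\sum_v\Delta(\{(v,1)\})\le nt\,\mathsf{OPT}.$$

To sample, draw a triple $(s,i,\omega)$, with $\omega$ of length $s$ and $0\le i<s\le t-1$, with probability proportional to $w(\omega)\,m_{v_i,1}$. For fixed $s$ and $i$, this weight is a product of factors that each involve at most two consecutive vertices. Dynamic programming therefore computes its total, and the conditional law of each vertex given the previous one. The totals add up to $Z$.

Let $|S|=k$. On each path, both $1-\prod_{e\in S}(1-p_e)$ and $1-\exp(-\sum_{e\in S}p_e)$ are at most $\sum_{e\in S}p_e\le k\,b(\omega)$. So $\hat\Delta(S)$ and $\hat\Phi(\mathbf 1_S)$ are unbiased, and each is an average of $r$ independent variables in $[0,knt\,\mathsf{OPT}]$.

By Hoeffding's inequality, each required bound fails with probability at most $\exp(-2r\varepsilon^2/(3knt)^2)$. There are at most $n^{2k}+1$ bounds, and a union bound completes the proof. ∎

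### A.2 The hardness result

The notation of this subsection is local to it.

The reduction builds a walk that carries one counter modulo $q$ for each label of a unique game. A good labeling singles out a counter that goes around about once. Links placed where this counter leaves $0$ are then met about once by almost every walk. If there is no good labeling, we show that no placement does better than if the links were met a Poisson number of times.

**The chain.** Take a unique game with vertex set $W$, no isolated vertices, and $R$ labels. Let $q\ge2$ be an integer and let $0<\theta\le1/2$. Let $\Omega=W\times\mathbb Z_q^R$, with the probability measure in which $v$ is chosen proportionally to its degree and $x$ is uniform. Expectations, norms, and inner products of functions on $\Omega$ refer to this measure.

Permutations act on vectors by $(\pi x)_{\pi(i)}=x_i$. Let $\xi\in\{0,1\}^R$ have independent coordinates of mean $\theta$, and write $(v,x)+\xi=(v,x+\xi)$. Define the Markov operators
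$$Ag(v,x)=\mathbb E_{v'}\,g(v',\pi_{vv'}x),\qquad Jg(X)=\mathbb E_\xi\,g(X+\xi),\qquad U=A^2,\qquad P=JU,$$
where $vv'$ is a random edge at $v$. All four preserve the measure.

The operator $A$ is self-adjoint, $J$ is normal, and they commute. So they have a common orthonormal eigenbasis, and we write $\hat g$ for the coefficients of $g$ in it. Each eigenvalue of $P$ has the form
$$\lambda=\rho\prod_{i=1}^R(1-\theta+\theta\zeta_i),$$
where $\rho\in[0,1]$ is the corresponding eigenvalue of $U$ and $\zeta_i^q=1$.

All eigenvalues of $P$ and of $J$ satisfy
$$|1-\lambda|\le q\,(1-|\lambda|).\tag{6}$$
Indeed, let $z=1-\theta+\theta\zeta$ with $\zeta\ne1$. Then $|1-z|=\theta|1-\zeta|$, while $1-|z|\ge\theta|1-\zeta|^2/4$ and $|1-\zeta|\ge4/q$. So (6) holds for $z$. It also holds on $[0,1]$, and it is preserved by products because $|1-zz'|\le|1-z|+|z|\,|1-z'|$.

For real $g$, let
$$\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\mathbb E\big(g(X_1)-g(X_0)\big)^2=\sum(1-\operatorname{Re}\lambda)\,|\hat g|^2,$$
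where $(X_0,X_1)$ is a stationary step of $P$. From (6), $|1-\lambda^s|\le\min\{2,s|1-\lambda|\}$, and $|\lambda|\le\rho$, we get
$$\sum|1-\lambda|\,|\hat g|^2\le q\,\mathcal E(g),\qquad\|(I-P^s)g\|^2\le2sq\,\mathcal E(g),\qquad\langle g,(I-U^s)g\rangle\le s\,\mathcal E(g).\tag{7}$$
The middle bound also holds for the adjoint $P^*$.

The first lemma says that, in a game of small value, a smoothed function rarely jumps when the counters advance. None of the parameters in the next two lemmas depends on $R$.

**Lemma A.1.** Fix $q$, $\delta_0\in(0,1]$, and $\sigma>0$. There is $\delta_1>0$ with the following property. Let $\delta\le\delta_1$ and $\theta$ be such that $B=\delta/\theta$ is a positive integer and $N=\delta_0/\theta$ is an even integer at least $4q$. Then there is $\eta>0$ such that, for every game of value at most $\eta$ and every $u:\Omega\to[0,1]$, the function $w=P^Nu$ satisfies
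$$\mathbb P\Big(\max_{0\le s\le3B}|w(Y_s)-w(Y_0)|>\sigma\Big)\le\sigma\delta,$$
where $(Y_s)$ is a stationary $J$-walk.

*Proof.* Write $\partial_ig(X)=g(X+e_i)-g(X)$, where $e_i$ is the $i$-th unit vector.

*A gradient bound.* The operator $J^{N/2}$ adds a vector $Z$ whose coordinates are independent with law $\nu=\mathrm{Bin}(N/2,\theta)\bmod q$. For $0\le j<q$,
$$\nu(j)\ge\binom{N/2}j\theta^j(1-\theta)^{N/2}\ge\frac{(\delta_0/4)^q}{2\,q!}=:\frac1C.$$
For $g:\Omega\to[0,1]$ we have
$$\partial_iJ^{N/2}g(X)=\mathbb E\big[g(X+Z)\,r(Z_i)\big],\qquad r(z)=\frac{\nu(z-1)}{\nu(z)}-1.$$
The variables $r(Z_i)$ are independent and centered, with variance at most $C$. Bessel's inequality gives, at every point,
$$\sum_i(\partial_iJ^{N/2}g)^2\le C.\tag{8}$$

*Small influences.* Let $w''=J^{N/2}A^{2N-1}u$ and $w'=Aw''$, so that $w=J^{N/2}w'$. The bound (8) applies to all three functions. Let $I'_i(v)=\mathbb E_x(\partial_iw'(v,x))^2$, and define $I''_i(v)$ likewise. By Jensen's inequality,
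$$I'_i(v)\le\mathbb E_{v'}I''_{\pi_{vv'}(i)}(v').$$

Label the vertices independently, giving $v$ the label $i$ with probability at least $(I'_i(v)+I''_i(v))/(2C)$. This is possible by (8). The expected fraction of satisfied edges is at least $\mathbb E_v\sum_iI'_i(v)^2/(4C^2)$. Therefore $\mathbb E_v\max_iI'_i(v)^2\le4C^2\eta$.

Let $T_\varrho$ be the noise operator on $\mathbb Z_q^R$ that resamples each coordinate with probability $1-\varrho$. The general hypercontractivity theorem [23, Ch. 10] states that $\|T_\varrho g\|_s\le\|g\|_2$ for $s>2$ and $0\le\varrho\le(s-1)^{-1/2}q^{1/s-1/2}$.

Since $\nu\ge1/C$, the operator $J^{N/2}$ is $T_{1-q/C}$ composed with convolution by a probability measure. So there is $\tau\in(0,1]$, depending only on $q$ and $C$, such that $\|J^{N/2}g\|_{2+2\tau}\le\|g\|_2$ for all $g$ on $\mathbb Z_q^R$. Using $|\partial_iw|\le1$ and $\partial_iw=J^{N/2}\partial_iw'$,
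$$\mathbb E\sum_i(\partial_iw)^4\le\mathbb E_v\sum_iI'_i(v)^{1+\tau}\le C\,(4C^2\eta)^{\tau/2}.$$
Choose $\eta$ so that this is at most $\theta$.

*One step.* The Efron–Stein inequality [5, Ch. 3], for a function $g$ of $\xi$, reads
$$\operatorname{Var}g\le\theta\sum_i\mathbb E\big[\mathbf 1_{\xi_i=0}\,(g(\xi+e_i)-g(\xi))^2\big].$$
Let $D=w(X+\xi)-Jw(X)$. By (8), $\mathbb E[D^2\mid X]\le C\theta$.

The squared increment of $D^2$ in coordinate $i$ is at most $8D^2(\partial_iw)^2+2(\partial_iw)^4$, with the differences taken at $X+\xi$. Apply the inequality to $D^2$ for fixed $X$, and average over a stationary $X$:
$$\mathbb ED^4\le C^2\theta^2+8C^2\theta^2+2\theta^2\le11C^2\theta^2.$$

*Many steps.* Let $D_s=w(Y_{s+1})-Jw(Y_s)$, and let $M_s=\sum_{r<s}D_r$, which is a martingale. Expanding the fourth power and using $4MD^3\le2M^2D^2+2D^4$,
$$\mathbb EM_{s+1}^4\le\mathbb EM_s^4+8\,\mathbb E[M_s^2D_s^2]+3\,\mathbb ED_s^4\le\mathbb EM_s^4+(8s+33)\,C^2\theta^2.$$
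Hence $\mathbb EM_{3B}^4\le33\,C^2(3\delta)^2$.

For $s\le3B$, the remainder $w(Y_s)-w(Y_0)-M_s$ is bounded in absolute value by $\sum_{r<3B}|(J-I)w(Y_r)|$. By (6), $\|(J-I)J^N\|\le q/N$, so this sum has $L^2$ norm at most $3q\delta/\delta_0$.

Doob's and Markov's inequalities now bound the probability in the statement by $C'\delta^2$, where $C'$ depends only on $q$, $\delta_0$, and $\sigma$. Take $\delta_1=\sigma/C'$. ∎

Given $a:\Omega\times\{0,1\}^R\to[0,1]$, define
$$Kg(X)=\mathbb E_\xi\big[(1-a(X,\xi))\,Ug(X+\xi)\big].$$
This is a step of $P$ that is killed with probability $a(X,\xi)$. The next lemma bounds the effect of the killing during a phase of geometric length.

**Lemma A.2.** For all $q\ge2$ and $\varepsilon\in(0,1)$ there are a power of two $\theta\le1/2$ and $\eta>0$ such that the following holds in every game of value at most $\eta$. If $\mathbb Ea=c\theta$ with $c\le1$, and $u,h:\Omega\to[0,1]$ satisfy $u=K((1-\theta)u+\theta h)$, then
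$$\mathbb E\ln(u+\varepsilon)\ \ge\ \mathbb E\ln(h+\varepsilon)-c-\varepsilon/q.$$

*Proof.* Constants in $O(\cdot)$ depend only on $q$ and $\varepsilon$. Let $\sigma\le\min\{\varepsilon,1/4\}$ be small, and let $n=\lceil\sigma^{-2}\rceil$.

Choose powers of two $\sigma^2\ge d_0>d_1>\dots>d_n$ such that each $d_i$ with $i\ge1$ is at most the $\delta_1$ of Lemma A.1 for the parameters $(q,d_{i-1},\varepsilon\sigma)$. Choose a power of two $\theta\le\sigma d_n/(4q)$, and put $N_i=d_i/\theta$. Take $\eta$ small enough for all $n$ applications of Lemma A.1.

*Step 1: choosing a scale.* Since $0\le K\le P$ entrywise, we have $u\le Pu+\theta$. Therefore $\mathcal E(u)\le\theta$.

For $z\ge0$, let
$$\varphi_i(z)=\min\{1,N_{i-1}z\}\cdot\min\{1,1/(N_iz)\}.$$
Then $\sum_{i=1}^n\varphi_i(z)\le5$. Indeed, the indices with $N_iz\ge1$ contribute at most $2$, those with $N_{i-1}z\le1$ contribute at most $2$, and at most one index remains. By (7), some $i$ satisfies
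$$\sum\varphi_i(|1-\lambda|)\,|1-\lambda|\,|\hat u|^2\le5q\theta\sigma^2.\tag{9}$$

Fix this $i$, and set
$$N=N_{i-1},\quad B=N_i,\quad\delta=B\theta,\quad w=P^Nu,\quad f=w+\varepsilon,\quad\psi=1/f,\quad\ell=\ln f.$$
Iterating $u\le Pu+\theta$ gives $u\le w+N\theta\le f$. By (7), $\|w-u\|=O(\sigma)$. Also $\mathcal E(w)\le\mathcal E(u)$. Since $\psi$ and $\ell$ are Lipschitz functions of $w$, both $\mathcal E(\psi)$ and $\mathcal E(\ell)$ are $O(\theta)$.

With $z=|1-\lambda|$, we have $|1-\lambda^B|\,|1-\lambda^N|^2\le8Bz\,\varphi_i(z)$. The operator $I-P^B$ annihilates constants, so Cauchy–Schwarz, (7), and (9) give
$$\big|\langle\psi,(I-P^B)(f-u)\rangle\big|\le\Big(\sum|1-\lambda^B|\,|\hat\psi|^2\Big)^{1/2}\Big(\sum|1-\lambda^B|\,|1-\lambda^N|^2\,|\hat u|^2\Big)^{1/2}=O(\sigma\delta).\tag{10}$$

*Step 2: one block.* We claim that
$$\langle\psi,K^Bf\rangle\ge1-c\delta-O(\sigma\delta).\tag{11}$$

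Let $v_0,\dots,v_B$ be a stationary walk on the game that traverses two edges per step. Let $\Pi_s$ be the composition of the permutations met up to $v_s$. Independently, let $(z_r)_{r\in\mathbb Z}$ be a stationary walk on $\mathbb Z_q^R$ whose increments are distributed as $\xi$. Put
$$X_{s,r}=(v_s,\Pi_sz_r),\qquad a_s=a\big(X_{s,s},\,\Pi_s(z_{s+1}-z_s)\big).$$
The array $X_{s,r}$ is a stationary $U$-walk in $s$, a stationary $J$-walk in $r$, and a stationary $P$-walk along the diagonal. Therefore
$$\langle\psi,K^Bf\rangle=\mathbb E\Big[e^L\prod_{s<B}(1-a_s)\Big],\qquad L=\ell(X_{B,B})-\ell(X_{0,0}).$$

Let $\mathcal G$ be the event that $|\ell(X_{j,r})-\ell(X_{j,-B})|\le\sigma$ for $j\in\{0,B\}$ and $-B\le r\le2B$. Lemma A.1 gives $\mathbb P(\mathcal G^c)\le2\sigma\delta$.

For $0\le s\le B$, let $\mathcal G_s$ be the event that $|\ell(X_{j,r})-\ell(X_{j,s})|\le2\sigma$ for $j\in\{0,B\}$ and $|r-s|\le B$. Let $L_s=\ell(X_{B,s})-\ell(X_{0,s})$. Then $\mathcal G\subseteq\mathcal G_s$, and $|L-L_s|\le4\sigma$ on $\mathcal G_s$.

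Let $\chi(y)=\max\{-1,\min\{1,y\}\}$, so that $e^y\ge1+\chi(y)\ge0$. Bounding the product from below, we obtain
$$\langle\psi,K^Bf\rangle\ \ge\ \mathbb E\Big[(1+\chi(L))\Big(1-\mathbf 1_{\mathcal G^c}-\sum_{s=0}^Ba_s\mathbf 1_{\mathcal G_s}\Big)\Big].\tag{12}$$

We now use reversibility. The law of $\big(v_s,(\Pi_sz_{s+r})_{r\in\mathbb Z}\big)$ does not depend on $s$, and these data determine $a_s$. Given them, the walks from $v_s$ back to $v_0$ and on to $v_B$ are independent walks of $s$ and $B-s$ steps. The states $X_{0,r}$ and $X_{B,r}$ are obtained by transporting $X_{s,r}$ along these two walks.

Exchanging the two walks shows that $(a_s,\mathbf 1_{\mathcal G_s},L_s)$ has the same law as $(a_{B-s},\mathbf 1_{\mathcal G_{B-s}},-L_{B-s})$. As $\chi$ is odd,
$$\sum_{s=0}^B\mathbb E\big[a_s\mathbf 1_{\mathcal G_s}\chi(L_s)\big]=0.$$
Using $\theta\le\sigma\delta$, it follows that
$$\sum_{s=0}^B\mathbb E\big[(1+\chi(L))\,a_s\mathbf 1_{\mathcal G_s}\big]\le(1+4\sigma)(B+1)\,c\theta=c\delta+O(\sigma\delta).$$

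It remains to bound $\mathbb E\chi(L)$. The function $\bar\chi(y)=y-\chi(y)$ is odd and $1$-Lipschitz, and it vanishes on $[-1,1]$. Stationarity gives $\mathbb EL=0$, and the reversibility of $U$ gives $\mathbb E\bar\chi(L_0)=0$. Thus
$$|\mathbb E\chi(L)|\le\mathbb E|\bar\chi(L)-\bar\chi(L_0)|.$$
On $\mathcal G$ we have $|L-L_0|\le2\sigma\le1/2$, so the integrand is at most $2\sigma\mathbf 1_{|L_0|>1/2}$. Off $\mathcal G$ it is $O(1)$. By (7), $\mathbb EL_0^2=2\langle\ell,(I-U^B)\ell\rangle=O(\delta)$. Hence $|\mathbb E\chi(L)|=O(\sigma\delta)$. Substituting these bounds in (12) proves (11).

*Step 3: conclusion.* Since $f-u\ge0$ and $K^B\le P^B$,
$$(I-K^B)u\le(I-K^B)f-(I-P^B)(f-u).$$
Take the inner product with $\psi$. By $\langle\psi,f\rangle=1$, (10), and (11),
$$\langle\psi,(I-K^B)u\rangle\le c\delta+O(\sigma\delta).\tag{13}$$

On the other hand, iterating the equation for $u$ gives
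$$u=(1-\theta)^BK^Bu+\theta\sum_{s=1}^B(1-\theta)^{s-1}K^sh.$$
For $g:\Omega\to[0,1]$ and $s\le B$, a union bound over the killing steps and (7) give
$$|\langle\psi,K^sg-g\rangle|\le\frac{s\,\mathbb Ea}{\varepsilon}+\|(I-P^{*s})\psi\|=O(\sqrt\delta)=O(\sigma).$$
Since $1-(1-\theta)^B=\delta+O(\delta^2)$, the left side of (13) equals $\delta\langle\psi,h-u\rangle+O(\sigma\delta)$. Hence $\langle\psi,h-u\rangle\le c+O(\sigma)$.

Finally, $\ln y\le y-1$ and $\|w-u\|=O(\sigma)$ yield
$$\mathbb E\ln\frac{h+\varepsilon}{u+\varepsilon}\le\mathbb E\frac{h-u}{u+\varepsilon}=\langle\psi,h-u\rangle+O(\sigma)\le c+O(\sigma).$$
Choose $\sigma$ so that the error is at most $\varepsilon/q$. ∎

*Proof of Theorem 4.4.* Let $\varepsilon>0$ be small. We construct an instance with $\mathsf{OPT}\ge(p-5\varepsilon)\,t$ if the game has value at least $1-\eta$, and with $\mathsf{OPT}\le(1-e^{-p}+5\varepsilon)\,t$ if it has value at most $\eta$. Gains can be computed exactly in polynomial time, so the theorem follows after rescaling $\varepsilon$.

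*Parameters.* For the constant oracle, put $d=1$. Choose the following constants in order.

1. Take a rational $\beta\in(0,1-1/\gamma)$ such that $p'=\kappa(\mu,1/(1-\beta))$ lies in $[p-\varepsilon,p]$.
2. Take an integer $q\ge2/\varepsilon^2$.
3. Take $\theta$ and $\eta$ from Lemma A.2, and decrease $\eta$ so that $2q\eta/\theta\le\varepsilon$.
4. Take an integer $t$ with $\varepsilon t\ge1+2q/(\theta(1-\beta))$.
5. Take an integer $Q\ge d$ with $(1+t/Q)/(1-\beta)\le\gamma$.

*The graph.* A *cell* consists of a hub and $d$ satellites. From the hub, the walk moves to a uniform satellite. From a satellite, it returns to the hub with probability $\beta$, and otherwise leaves the cell.

For each phase $j\in\{1,\dots,q\}$, each $X=(v,x)\in\Omega$, and each $\xi\in\{0,1\}^R$, create
$$Q\deg(v)\,(1/\theta-1)^{R-|\xi|}$$
cells of type $(j,X,\xi)$, where $|\xi|$ is the number of ones in $\xi$. In a uniformly random cell of a phase, $(X,\xi)$ then has the product distribution used above. Let $n_0$ be the number of cells per phase, and set $k=\theta n_0$, which is an integer.

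To *enter phase $j$ at $X$* means to draw $\xi$ and move to the hub of a uniform cell of type $(j,X,\xi)$. On leaving such a cell, the walk draws $X'$ by a $U$-step from $X+\xi$. It then enters phase $j$ at $X'$ with probability $1-\theta$, and phase $j+1$ at $X'$ with probability $\theta$. These choices together form one transition of $G$.

Entering phase $q+1$ means moving to a uniform vertex of the *trap*. The trap is a complete digraph with uniform weights on $Q+\lceil kt/\varepsilon\rceil$ vertices.

Add *entry* vertices, from each of which the walk enters phase $1$ at a stationary $X$. Take at least $k/\varepsilon$ of them, and enough to make up a fraction $1-\varepsilon$ of all the vertices so far. All these vertices are red, and $C$ is the red class. The blue vertices form a separate complete digraph with uniform weights on $k+Q$ vertices.

For fixed $R$, the graph has polynomial size. Every red vertex has BR $t$, and so is parochial. Hubs have out-degree $d$, and all other vertices have out-degree at least $Q$. Thus, under either oracle, the first link at a hub has weight $\mu$ and no link is heavier.

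A passage through a cell visits its hub a geometric number of times with mean $1/(1-\beta)$, and it visits no satellite more often than the hub. At each step, the walk starts a new passage through a given cell with probability at most $1/Q$. So $\mathcal F_t\le(1+t/Q)/(1-\beta)$ on the cells, and $\mathcal F_t\le1+t/Q$ elsewhere. Hence $\gamma(G)\le\gamma$.

We view the walk after the insertions as the original walk, *captured* by each new link independently, with probability equal to its weight, at each visit to its source. By (1), a link of weight $\mu$ at a hub captures a passage with probability $p'$. Any single link in the cell captures it with probability at most $p'$.

*Completeness.* Suppose that a labeling $v\mapsto i(v)$ satisfies at least a fraction $1-\eta$ of the edges. Put one link at the hub of every cell whose type has $x_{i(v)}=0$ and $\xi_{i(v)}=1$. These cells are a fraction $\theta/q$ of each phase, so this uses exactly $k$ links.

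A walk from an entry vertex makes $q/\theta$ passages in expectation, and their number is independent of the edges it traverses in the game. So it traverses a violated edge with probability at most $2q\eta/\theta\le\varepsilon$. If it traverses none, the counter $x_{i(v)}$ increases by $\xi_{i(v)}$ from each passage to the next.

Let $I$ be the sum of the bits $\xi_{i(v)}$ over all passages. It is independent of the initial value of the counter, which is uniform. It is a sum of $q$ independent variables, one per phase, each with mean $1$ and variance $2(1-\theta)$. So the walk meets no chosen cell with probability at most
$$\varepsilon+\mathbb E(1-I/q)^+\le\varepsilon+\sqrt{2/q}\le2\varepsilon.$$

The walk is therefore captured with probability at least $p'(1-2\varepsilon)\ge p-3\varepsilon$. A captured walk reaches a blue vertex no later than the original walk reaches the trap, which takes at most $\varepsilon t$ steps in expectation. Each entry vertex thus gains at least $(p-4\varepsilon)\,t$, and $\mathsf{OPT}\ge(p-5\varepsilon)\,t$.

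*Soundness.* Suppose that the game has value at most $\eta$, and insert any $k$ links. Let $a_j(X,\xi)$ be the probability that a passage is captured, averaged over the cells of type $(j,X,\xi)$. A union bound over the links of each cell gives
$$\sum_{j=1}^q\mathbb Ea_j\le\frac{kp'}{n_0}\le p\,\theta.$$

Let $u_j(X)$ be the probability of reaching the trap uncaptured after entering phase $j$ at $X$, with no time limit. Then $u_{q+1}=1$ and
$$u_j=K_j\big((1-\theta)u_j+\theta u_{j+1}\big),$$
where $K_j$ is the killed operator defined by $a_j$. Applying Lemma A.2 to the $q$ phases gives $\mathbb E\ln(u_1+\varepsilon)\ge-p-\varepsilon$. By Jensen's inequality, $\mathbb Eu_1\ge e^{-p}-2\varepsilon$.

Now start from a uniform red vertex. Each of the following events has probability at most $\varepsilon$:

- the start is not an entry vertex;
- the start is an entry vertex that received a link;
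- the start is an entry vertex, and within $t$ steps the walk visits a trap vertex that received a link.

The walk is therefore captured within $t$ steps with probability at most $1-e^{-p}+5\varepsilon$. A capture saves at most $t$ steps, so $\mathsf{OPT}\le(1-e^{-p}+5\varepsilon)\,t$. ∎
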